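\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ur}{\underline{r}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\MS}{MS}
\DeclareMathOperator{\FB}{FB}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\begin{center}{\bf\Large Basic Filters for the Mel-Spectrogram:\\ How Many per Band?}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

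\noindent Abstract:
A band of the mel-spectrogram is a weighted sum of $B$ spectrogram bins. Time-domain front ends imitate it by one filter whose squared output is averaged over time. We ask how many such filters it takes to remove the error, if the averaging windows may change sign. For compactly supported analysis windows there is a dichotomy. If the window is a piecewise exponential polynomial, a fixed number of filters reproduces every band exactly, whatever its width and weights. For every other window and almost all weights, more than $\sqrt B/4$ filters are needed even to make the error arbitrarily small. For cosine-sum windows we determine the optimal numbers. In the case of the Hann window, six filters give equality and four give arbitrary accuracy, and neither number can be lowered for wide bands with generic weights. We also show that equality with a fixed number of filters then requires averaging windows which change sign and are not integrable.

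\section{Introduction}

Most convolutional networks for audio receive a mel-spectrogram as input. A trainable replacement for this input usually consists of a bank of filters, a squared modulus and a time-averaging step, and one would like such a layer to be able to express the representation which it replaces. And\'en and Mallat \cite{AM} argued that it does so approximately, and this argument guides the design of front ends such as \cite{RPW,Z}.

D\"orfler, Grill, Bammer and Flexer \cite{DGBF} made the comparison precise. They wrote both features as quadratic forms of Gabor multipliers, bounded the difference by the distance of the spreading functions, and obtained equality when all windows are suitable Gaussians. For the Hann window and triangular weights they designed an approximation. Haider et al.\ \cite{H} recently pointed out that the appropriate averaging window is not known explicitly in general, and that the discrete case is still less clear.

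These works assign one filter to each band. Here we treat the number of filters as the unknown. A band of $B$ bins is trivially obtained from $B$ filters, one per bin, and the question is whether time-averaging saves anything. Our results are the following.
\begin{itemize}
\item A number of filters independent of the band suffices if and only if the (compactly supported) window is a piecewise exponential polynomial. The Hann, Hamming, Blackman, Bartlett and Tukey windows have this property. The Kaiser, Slepian and truncated Gaussian windows do not.
\item For a cosine-sum window with $d$ Fourier coefficients, the optimal number is $2d$ for equality and $d+1$ for approximation to arbitrary accuracy. The Hann window has $d=3$.
\item If equality is required, nonnegative averaging windows save nothing.
\end{itemize}

The constructions rest on a classical idea: a quantity computed on a sliding frame can be updated from what enters and leaves the frame. Unser \cite{U} developed this for short-time features including the autocorrelation, and Amin \cite{A} for smoothed Wigner distributions. Its matrix form is the displacement rank of \cite{KKM}. Sums of several Gabor multipliers were studied in \cite{DT}. Our main contribution lies in the lower bounds, which allow the filters to depend on the band in an arbitrary way. They borrow three general devices from algebraic complexity theory \cite{BCS}: dimension counts, transcendence degrees, and the distinction between rank and border rank.

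Section~\ref{S2} fixes notation, and Section~\ref{S3} defines the numbers to be determined. Section~\ref{S4} contains the theorems and the construction of the filters, and Section~\ref{S5} a discussion. The lower bounds which need longer arguments are proved in the appendices.

\section{Time-frequency concepts}\label{S2}

We write $\hat f(\omega)=\int f(t)e^{-2\pi i\omega t}dt$, $T_bf(t)=f(t-b)$ and $M_\omega f(t)=e^{2\pi i\omega t}f(t)$. For a meromorphic function $F$ we put $F^*(z)=\overline{F(\bar z)}$ and $\widetilde F(z)=F^*(-z)$. The letters $\omega,\eta$ denote frequencies, and throughout
\[ \xi=\omega-\eta. \]
A filter $h$ is a function or a complex measure. Its output at time $t$ is $\langle f,T_th\rangle=\int f(t+s)\,d\overline h(s)$, the convolution of $f$ with the reflected conjugate of $h$.

An \emph{exponential polynomial} is a finite linear combination of functions $t^le^{ct}$ with $l\in\{0,1,\dots\}$ and $c\in\C$. Equivalently, it solves a nontrivial homogeneous linear differential equation with constant coefficients. A function supported in $[0,1]$ is a \emph{piecewise exponential polynomial} if $[0,1]$ splits into finitely many intervals on each of which it agrees almost everywhere with an exponential polynomial.

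\section{The structure of the first layer}\label{S3}

\subsection{Counting filters}

We take the frame length as the unit of time. Unless stated otherwise, the window $g\in L^2(\R)$ is nonzero and supported in $[0,1]$, and the bin spacing satisfies $0<\beta\le1$. The value $\beta=1$ corresponds to an FFT as long as the frame, and $\beta<1$ to zero-padding. A band with weights $\Lambda\in(0,\infty)^B$ and a time-averaged filter output are given by
\begin{align*}
\MS_{g,\Lambda}(f)(b)&=\sum_{k=1}^B\Lambda_k\,|\langle f,M_{\beta k}T_bg\rangle|^2,\\
\FB_{h,\varpi}(f)(b)&=\int|\langle f,T_{b+t}h\rangle|^2\,d\varpi(t).
\end{align*}
Starting the band at another bin only modulates the filters below. The averaging window $\varpi$ is a real measure, so that both densities and strided sums are covered.

At $b=0$ both expressions have the form $\iint R(\omega,\eta)\overline{\hat f(\omega)}\hat f(\eta)\,d\omega\,d\eta$. With $G=\hat g$, the kernel of the band is
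\[
R_\Lambda(\omega,\eta)=\sum_{k=1}^B\Lambda_k\,G(\omega-\beta k)\,G^*(\eta-\beta k),
\]
and that of $\FB_{h,\varpi}$, for finite $\varpi$, is $\hat\varpi(\xi)\hat h(\omega)\overline{\hat h(\eta)}$.

\begin{definition}
An \emph{exact realization with $r$ filters} consists of compactly supported complex measures $h_j$ and locally finite real measures $\varpi_j$ such that
\[
\MS_{g,\Lambda}(f)=\sum_{j=1}^r\FB_{h_j,\varpi_j}(f)\qquad\text{for all }f\in C_c^\infty(\R).
\]
The least such $r$ is denoted by $r(g,\Lambda)$. We denote by $\ur(g,\Lambda)$ the least $r$ for which
\begin{equation}\label{err}
\Big\|R_\Lambda(\omega,\eta)-\sum_{j=1}^r\hat\varpi_j(\xi)\hat h_j(\omega)\overline{\hat h_j(\eta)}\Big\|_{L^2(\R^2)}
\end{equation}
can be made arbitrarily small with $h_j\in L^2(\R)$ and finite real measures $\varpi_j$.
\end{definition}

The norm \eqref{err} is the Hilbert--Schmidt distance of the two operators. It equals the $L^2$-distance of their spreading functions, which is the error measure of \cite{DGBF}. Multiplied by $\|f\|_2^2$, it bounds the difference of the features at all times.

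\subsection{Questions}\label{Q}
\begin{enumerate}
\item[(i)] For which windows do $r(g,\Lambda)$ and $\ur(g,\Lambda)$ remain bounded over all bands?
\item[(ii)] What are the optimal bounds for the Hann window, and what kind of time-averaging do they require?
\end{enumerate}

\section{The mel-spectrogram and the number of basic filters}\label{S4}

Below, ``almost every'' refers to Lebesgue measure on $(0,\infty)^B$. We always have $\ur(g,\Lambda)\le r(g,\Lambda)\le B$; the first inequality is part of Lemma~\ref{mero}.

\begin{theorem}\label{T1}
\begin{enumerate}
\item[(a)] If $g$ is a piecewise exponential polynomial, there is a constant $C(g)$ such that $r(g,\Lambda)\le C(g)$ for all $\beta$, $B$ and $\Lambda$.
\item[(b)] Otherwise $\ur(g,\Lambda)>\sqrt B/4$ for every $B$ and almost every $\Lambda$.
\end{enumerate}
\end{theorem}

A \emph{cosine-sum window of order $d$} is a real function $g=\gamma\one_{[0,1]}$ with
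\[
\gamma(t)=\sum_{m\in\mathcal I}a_me^{2\pi imt},\qquad \mathcal I\subset\Z,\quad|\mathcal I|=d,\quad a_m\ne0.
\]
The rectangular window has order $1$, the Hann and Hamming windows have order $3$, and the Blackman window has order $5$.

\begin{theorem}\label{T2}
Let $g$ be a cosine-sum window of order $d$ and let $\beta=1$. Then, for all $B$ and $\Lambda$,
\[ r(g,\Lambda)\le2d\qquad\text{and}\qquad\ur(g,\Lambda)\le d+1. \]
There is $B_0(d)$ such that both are equalities for $B\ge B_0(d)$ and almost every $\Lambda$.
\end{theorem}

The exact realization in Theorem~\ref{T2} uses bounded averaging windows which take both signs and do not decay. Neither feature can be avoided.

\begin{theorem}\label{T3}
\begin{enumerate}
\item[(a)] For any $g$ and $\Lambda$, an exact realization with all $\varpi_j\ge0$ has at least $B$ filters.
\item[(b)] In the setting of Theorem~\ref{T2}, for each $r$ there is $B_1(d,r)$ with the following property. For $B\ge B_1(d,r)$ and almost every $\Lambda$, no exact realization with $r$ filters has all $\varpi_j$ of finite total variation.
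\end{enumerate}
\end{theorem}

We outline the proof of Theorem~\ref{T1}(b). On an $n\times n$ grid of equally spaced frequencies, $r$ filters and their averaging windows supply fewer than $4rn$ parameters. If this suffices for all weights and $4r\le n$, the $n^2$ products of translates of $G$ and $G^*$ must be linearly dependent. We move one factor to infinity in the complex plane, where its translates come to span the polynomials. The dependence then becomes a differential equation for $g$, and letting the grid spacing grow makes its coefficients constant. The details are in Appendices~\ref{AppA} and~\ref{AppB}. Appendix~\ref{AppC} completes the proofs of Theorems~\ref{T2} and~\ref{T3}(b).

\begin{proof}[Proof of Theorem~\ref{T3}(a)]
Let $f\in C_c^\infty$ be orthogonal to all $M_{\beta k}g$, $1\le k\le B$. Then every $\FB_{h_j,\varpi_j}(f)(0)$ vanishes, so $\langle f,T_th_j\rangle=0$ for $t\in\supp\varpi_j$. For such $t$, the filter $T_th_j$ is therefore a linear combination of the $M_{\beta k}g$. Every nonzero combination has the same compact support as $g$. Hence $\supp\varpi_j$ has at most one point unless $h_j=0$. It follows that $\MS_{g,\Lambda}(f)(0)$ vanishes on a subspace of codimension at most $r$. Since the $M_{\beta k}g$ are linearly independent, $r\ge B$.
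\end{proof}

\subsection{Computation and examples of the filters}

Put $\lambda(s)=\sum_k\Lambda_ke^{2\pi i\beta ks}$. Then $\lambda(-s)=\overline{\lambda(s)}$ and
\begin{equation}\label{time}
\MS_{g,\Lambda}(f)(0)=\iint f(t)\overline{f(t')}\;\overline{g(t)}g(t')\,\lambda(t'-t)\,dt\,dt'.
\end{equation}
By translation covariance it is enough to treat $b=0$. We shall use
\begin{equation}\label{pol}
2\re(z\overline{z'})=\tfrac12|z+z'|^2-\tfrac12|z-z'|^2.
\end{equation}

\begin{proof}[Proof of the bound $r(g,\Lambda)\le 2d$ in Theorem~\ref{T2}]
Let $e=\delta_0-\delta_1$ and $Df(t)=\langle f,T_te\rangle=f(t)-f(t+1)$. For every continuous $1$-periodic $\phi$,
\begin{equation}\label{tel}
\int_0^\infty Df(t+s)\phi(s)\,ds=\int_0^1f(t+s)\phi(s)\,ds.
\end{equation}
Both $\gamma$ and $\lambda$ are $1$-periodic. We apply \eqref{tel} in both variables of \eqref{time}, split the quadrant along its diagonal, and apply \eqref{tel} once more:
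\begin{align*}
\MS_{g,\Lambda}(f)(0)&=2\re\int_0^\infty Df(t)\gamma(t)\int_0^\infty\overline{Df(t+s)}\,\gamma(t+s)\lambda(s)\,ds\,dt\\
&=2\re\int_0^\infty Df(t)\gamma(t)\int_0^1\overline{f(t+s)}\,\gamma(t+s)\lambda(s)\,ds\,dt.
\end{align*}
The translates of $\gamma$ span a real space of dimension $d$, so $\gamma(t+s)=\sum_{l=1}^dp_l(t)q_l(s)$ with real trigonometric polynomials $p_l,q_l$. Set
\[ u_l=q_l\lambda\one_{[0,1]},\qquad\varpi_l=\tfrac12\gamma p_l\one_{[0,\infty)}. \]
The inner integral is $\sum_lp_l(t)\overline{\langle f,T_tu_l\rangle}$, and \eqref{pol} gives
\begin{equation}\label{real}
\MS_{g,\Lambda}=\sum_{l=1}^d\big(\FB_{e+u_l,\,\varpi_l}+\FB_{e-u_l,\,-\varpi_l}\big).\qedhere
\end{equation}
\end{proof}

\begin{example}
For the Hann window $\gamma(t)=\sin^2\pi t$ one can take
\[ p=(1,\ \cos2\pi t,\ \sin2\pi t),\qquad q=\tfrac12(1,\ -\cos2\pi s,\ \sin2\pi s). \]
The six filters are as long as the frame, and the averaging windows are the same for every band. As these windows are bounded, \eqref{real} extends to all $f\in L^2(\R)$.
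\end{example}

\begin{remark}
The identity also holds in discrete time, with frame length and FFT length $N$. The integrals become sums, and the diagonal $s=0$ receives the weight $\frac12$. Accordingly $e=\delta_0-\delta_N$, and $u_l$ is supported on $\{0,\dots,N\}$ with its two end values halved.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{T1}(a)]
Let $t_1,\dots,t_J$ be the breakpoints of $g$, including $0$ and $1$. Taking differences of adjacent pieces, we write $g=\sum_mT_{t_m}(\gamma_m\one_{[0,\infty)})$ with exponential polynomials $\gamma_m$. Each has a finite expansion $\gamma_n(t+s)=\sum_{l=1}^{d_n}p_{nl}(t)q_{nl}(s)$. In \eqref{time} we may replace $\lambda$ by $\lambda_0=\lambda\one_{[-1,1]}$, which gives
\[
\sum_{m,n}\int_0^\infty\!\!\int_0^\infty f(t+t_m)\overline{f(t'+t_n)}\;\overline{\gamma_m(t)}\gamma_n(t')\,\lambda_0(t'-t+t_n-t_m)\,dt\,dt'.
\]
Exchanging $m$ and $n$ shows that the part $t'<t$ is the conjugate of the part $t'>t$. Hence
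\[
\MS_{g,\Lambda}(f)(0)=\sum_{m,n,l}2\re\int_0^\infty\overline{\gamma_m(t)}p_{nl}(t)\,\langle f,T_t\delta_{t_m}\rangle\overline{\langle f,T_tu_{mnl}\rangle}\,dt,
\]
where $u_{mnl}(s+t_n)=q_{nl}(s)\lambda_0(s+t_n-t_m)\one_{[0,\infty)}(s)$ has compact support. Split $\overline{\gamma_m}p_{nl}$ into real and imaginary parts and use \eqref{pol}. Each term needs four filters, so we may take $C(g)=4J\sum_nd_n$.
\end{proof}

\begin{example}
The Kaiser, Slepian and truncated Gaussian windows are restrictions of entire functions which tend to zero at both ends of the real axis. No nonzero exponential polynomial does so. These windows therefore fall under Theorem~\ref{T1}(b).
\end{example}

\section{Discussion and perspectives}\label{S5}

Theorem~\ref{T1} answers the first question of Section~\ref{Q}. What decides it is an algebraic property of the window, and good time-frequency concentration is of no help. Even for the untruncated Gaussian, which gives the exact example in \cite{DGBF}, the number of filters is unbounded once general weights are admitted (Remark~\ref{gauss}).

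For the Hann window, the answer to the second question is six filters for equality and four for arbitrary accuracy. The upper bounds hold for all weights, including triangles with learned center frequencies. They are statements about what a layer can express. The constructions involve cancellation, and we claim no computational advantage over the FFT.

The lower bounds, apart from Theorem~\ref{T3}(a), concern almost all weights. They apply to arbitrarily small perturbations of a triangle, but do not decide whether exactly triangular weights admit fewer filters. It also remains open where between $\sqrt B$ and $B$ the true order in Theorem~\ref{T1}(b) lies.

\appendix

\section{Two reductions}\label{AppA}

\begin{lemma}\label{mero}
Given an exact realization, put $H_j=\hat h_j$. There are meromorphic functions $w_j=\widetilde w_j$ on $\C$ such that
\begin{equation}\label{id}
R_\Lambda(\omega,\eta)=\sum_{j=1}^rw_j(\xi)H_j(\omega)H_j^*(\eta).
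\end{equation}
If all $\varpi_j$ are finite, \eqref{id} also holds on $\R^2$ with $\hat\varpi_j$ in place of $w_j$. Moreover, $\ur(g,\Lambda)\le r(g,\Lambda)$.
\end{lemma}

\begin{proof}
For a pair $\iota=(f_1,f_2)$ in $C_c^\infty$ let $k_{j\iota}(t)=\overline{\langle f_1,T_th_j\rangle}\langle f_2,T_th_j\rangle$, and let $m_\iota$ be the corresponding polarization of $\MS_{g,\Lambda}$. These functions lie in $C_c^\infty$ and satisfy $m_\iota(b)=\sum_j\int k_{j\iota}(b+t)\,d\varpi_j(t)$. So if finitely many $\phi_\iota\in C_c^\infty$ satisfy $\sum_\iota\phi_\iota*k_{j\iota}=0$ for all $j$, then $\sum_\iota\phi_\iota*m_\iota=0$. This says that the linear system
\[ \mathcal F^{-1}m_\iota=\sum_jw_j\,\mathcal F^{-1}k_{j\iota}\qquad\text{for all }\iota \]
is consistent over the field of quotients of Fourier transforms of test functions. It thus has a meromorphic solution. For finite $\varpi_j$ it is also solved on $\R$ by $\hat\varpi_j$. Now
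\[
\mathcal F^{-1}k_{j\iota}(\xi)=\int H_j(\eta+\xi)H_j^*(\eta)\,\overline{\hat f_1(\eta+\xi)}\hat f_2(\eta)\,d\eta,
\]
and the same formula holds for $m_\iota$ with the kernel $R_\Lambda(\eta+\xi,\eta)$. As $f_1,f_2$ are arbitrary, \eqref{id} follows. Since $R_\Lambda$ is Hermitian, we may replace $w_j$ by $(w_j+\widetilde w_j)/2$.

Finally, multiply \eqref{id} by $\theta(\xi)\chi(\omega)\chi(\eta)$. Here $\theta,\chi\in C_c^\infty$ take values in $[0,1]$, and $\theta$ is even and vanishes near the real poles of the $w_j$. Then $\chi H_j\in L^2$, and $\theta w_j$ is the Fourier transform of a real Schwartz function. As $\theta,\chi\to1$ almost everywhere, the error \eqref{err} tends to zero by dominated convergence.
\end{proof}

For a finite set $\Gamma\subset\R^2$, count the values taken on $\Gamma$ by $\omega$, by $\eta$ and by $\xi$, and let $N(\Gamma)$ be the sum of the three counts. Let $Z_r(\Gamma)\subset\C^\Gamma$ be the Zariski closure of the set of arrays $\sum_{j\le r}w_j(\xi)H_j(\omega)K_j(\eta)$ with arbitrary complex functions $w_j,H_j,K_j$. This variety is invariant under multiplication by arrays $u(\omega)v(\eta)$, and
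\begin{equation}\label{dim}
\dim Z_r(\Gamma)\le rN(\Gamma).
\end{equation}

\begin{lemma}\label{count}
Suppose that the weights with $\ur(g,\Lambda)\le r$ do not form a null set. Then $R_\Lambda|_\Gamma\in Z_r(\Gamma)$ for every finite $\Gamma$ and every $\Lambda\in\C^B$.
\end{lemma}

\begin{proof}
If $\ur(g,\Lambda)\le r$, some sequence of kernels as in \eqref{err} converges to $R_\Lambda$ almost everywhere. Hence $R_\Lambda(z+\cdot)|_\Gamma\in Z_r(\Gamma)$ for almost every $z\in\R^2$, and for $z=0$ by continuity. The condition $R_\Lambda|_\Gamma\in Z_r(\Gamma)$ defines an algebraic subset of $\C^B$, and a proper algebraic subset meets $\R^B$ in a null set.
\end{proof}

\begin{remark}\label{gauss}
Lemma~\ref{count} and its proof also apply to $g(t)=e^{-\pi t^2}$, for which
\[ R_\Lambda(\omega,\eta)=G(\omega)G(\eta)\sum_k\Lambda_ke^{-2\pi\beta^2k^2}e^{2\pi\beta k(\omega+\eta)}. \]
We use a standard example from the theory of sums and differences, cf.\ \cite{KT}. Let $\Gamma$ consist of the $6^n$ points $\sum_{l<n}7^l(a_l,-a_l')$ with $a_l\ne a_l'$ in $\{0,1,3\}$. Then $N(\Gamma)=3^{n+1}$, while $\omega+\eta$ is injective on $\Gamma$. For $B\ge6^n$, Vandermonde's determinant shows that the arrays $R_\Lambda|_\Gamma$ fill $\C^\Gamma$. Thus $\ur(g,\Lambda)\ge2^n/3$ for almost every $\Lambda$.
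\end{remark}

\section{Proof of Theorem~\ref{T1}(b)}\label{AppB}

Let $\mathcal A$ be the ring of Laplace transforms $A(z)=\int e^{-zt}d\mu(t)$ of compactly supported complex measures. Put $\tau(A)=\min\supp\mu$, with $\tau(0)=\infty$. We use two classical facts.

\begin{enumerate}
\item[(F1)] (Paley--Wiener and Ahlfors--Heins; see \cite[Chapters 6 and 7]{B}.) For $0\ne A\in\mathcal A$ and every $|\vartheta|<\pi/2$,
\[ \limsup_{\varrho\to\infty}\varrho^{-1}\log|A(\varrho e^{i\vartheta})|=-\tau(A)\cos\vartheta. \]
For almost every $\vartheta$ the upper limit is a limit.
\item[(F2)] (Jensen and Landau; see \cite[\S3.9]{T}.) Let $A$ be holomorphic with $|A|<e^M|A(\zeta)|$ on $|z-\zeta|\le\varrho$, where $M>1$. Then $A$ has $O(M)$ zeros $a$ with $|a-\zeta|\le\varrho/2$, and
\[ A'(z)/A(z)=\sum_a(z-a)^{-1}+O(M/\varrho)\qquad\text{for }|z-\zeta|\le\varrho/4. \]
The implied constants are absolute.
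\end{enumerate}

By (F1), $\tau$ is additive on products, so it extends to the quotient field $\mathcal K$ of $\mathcal A$. On $\mathcal A$ we clearly have $\tau(A_1+A_2)\ge\min(\tau(A_1),\tau(A_2))$ and $\tau(A')\ge\tau(A)$. The quotient rule then gives $\tau(F')\ge\tau(F)$ on $\mathcal K$. Call a complex subspace of $\mathcal K$ \emph{flat} if $\tau=0$ on all its nonzero elements.

\begin{lemma}\label{flat}
Let $\cE\subset\mathcal K$ be flat of dimension $n$. There are points $z_\nu\in\C$ and bases $F_{\nu,0},\dots,F_{\nu,n-1}$ of $\cE$ such that $F_{\nu,l}(z_\nu+z)\to z^l/l!$ locally uniformly on $\C$ as $\nu\to\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $0\ne\phi\in\cE$. We show that the space $\{(F/\phi)':F\in\cE\}$, of dimension $n-1$, is flat. Let $\psi=F/\phi$ be nonconstant. By flatness, $\tau(\psi-c)=0$ for all $c\in\C$, and in particular $\tau(\psi')\ge0$.

Suppose that $\tau(\psi')>0$. By (F1), $\psi'$ decays exponentially along some ray in the right half-plane. So does $\psi-c$ for a suitable $c$. Write $\psi=A_1/A_2$ with $A_1,A_2\in\mathcal A$, and apply (F1) on this ray to $A_1-cA_2=(\psi-c)A_2$. We get $\tau(A_1-cA_2)>\tau(A_2)$, contradicting $\tau(\psi-c)=0$.

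Iterating, we obtain flat spaces $\cE_0=\cE,\cE_1,\dots,\cE_n=0$ and nonzero $\phi_j\in\cE_j$, $j<n$, with $\cE_{j+1}=(\cE_j/\phi_j)'$.

\emph{Step 2.} We find points $z_\nu$ such that, for all $j$,
\begin{equation}\label{slow}
\phi_j(z_\nu+z)/\phi_j(z_\nu)\to1\quad\text{locally uniformly.}
\end{equation}
After multiplying numerator and denominator by an exponential, each $\phi_j$ is a quotient of two elements $A\in\mathcal A$ with $\tau(A)=0$. These finitely many $A$ are bounded on $\re z\ge0$. By (F1), they all satisfy $\log|A(\zeta)|=o(|\zeta|)$ on a common ray.

For $\zeta$ on this ray apply (F2) with $\varrho=\re\zeta$ and $M=o(\varrho)$. On the disc $|z-\zeta|\le\varrho/4$ the functions $A$ have $o(\varrho)$ zeros, and the area integral of $\sum_A|A'/A|$ is $O(M\varrho)=o(\varrho^2)$. Fix $L$. The disc contains at least a constant times $\varrho^2/L^2$ disjoint discs of radius $2L$, and all but $o(\varrho)$ of them are free of zeros. On one of the zero-free discs the integral is therefore $o(1)$. By the mean value property, $\sum_A|A'/A|=o(1)$ uniformly on the concentric disc of radius $L$. Letting $L\to\infty$ slowly gives \eqref{slow}.

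\emph{Step 3.} We construct the bases by descending induction on $j$. Given a basis $(F^+_{\nu,l})$ of $\cE_{j+1}$ with the stated convergence, put $F_{\nu,0}=\phi_j/\phi_j(z_\nu)$ and
\[ F_{\nu,l+1}(z)=F_{\nu,0}(z)\int_{z_\nu}^zF^+_{\nu,l}. \]
These functions form a basis of $\cE_j$, and by \eqref{slow} they converge as required.
\end{proof}

\begin{lemma}\label{ode}
Let $n\ge1$. Suppose that for all $\kappa>0$ and all $\omega,\eta\in\C$ the $n^2$ sequences
\begin{equation}\label{seq}
\big(G(\omega+j\kappa-\beta k)\,G^*(\eta+l\kappa-\beta k)\big)_{k\in\Z},\qquad0\le j,l<n,
\end{equation}
are linearly dependent. Then $g$ is a piecewise exponential polynomial.
\end{lemma}

\begin{proof}
Translating $g$ multiplies each sequence by a nonzero constant, so we may assume $\min\supp g=0$. Fix $\kappa$. The number $G^*(\eta+l\kappa-\beta k)$ is the Laplace transform of $M_{l\kappa}\bar g$ at $-2\pi i\eta+2\pi i\beta k$. These $n$ transforms span a flat space $\cE$ of dimension $n$, because multiplication by a nonzero trigonometric polynomial does not change the support of $\bar g$.

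Take $z_\nu$ and $F_{\nu,l}$ from Lemma~\ref{flat}, and use the hypothesis with $\omega=0$ and $-2\pi i\eta=z_\nu$. After a change of basis in $\cE$, it provides unit vectors $(c^\nu_{jl})$ with
\[ \sum_{j,l}c^\nu_{jl}\,G(j\kappa-\beta k)F_{\nu,l}(z_\nu+2\pi i\beta k)=0\qquad(k\in\Z). \]
Passing to a convergent subsequence, we find that the sequences $k^lG(j\kappa-\beta k)$ are linearly dependent. Hence there are polynomials $P_j$ of degree less than $n$, not all zero, such that the Fourier transform of the distribution $\sum_jP_j(\partial)M_{-j\kappa}g$ vanishes on $\beta\Z$.

The $1/\beta$-periodization of this distribution is then zero. Since the distribution is supported in $[0,1]$ and $1/\beta\ge1$, it vanishes on $(0,1)$. With $Q_{j,\kappa}(z)=P_j(z-2\pi ij\kappa)$, this reads
\begin{equation}\label{odek}
\sum_{j<n}e^{-2\pi ij\kappa t}\,Q_{j,\kappa}(\partial)g=0\qquad\text{on }(0,1).
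\end{equation}

For $\kappa=1$ this is a linear differential equation whose leading coefficient is a nonzero trigonometric polynomial. Its zeros cut $(0,1)$ into finitely many open intervals $I$, on each of which $g$ is smooth.

Now normalize the joint coefficient vector of $Q_{0,\kappa},\dots,Q_{n-1,\kappa}$ to have length one. Let $\kappa\to\infty$ along a sequence on which $Q_{j,\kappa}\to Q_j$ for all $j$, and pick $j_0$ with $Q_{j_0}\ne0$. Test \eqref{odek} against $e^{2\pi ij_0\kappa t}\varphi(t)$ with $\varphi\in C_c^\infty(I)$. By the Riemann--Lebesgue lemma the terms with $j\ne j_0$ tend to zero. Thus $Q_{j_0}(\partial)g=0$ on each $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(b)]
Let $n=\lfloor\sqrt B\rfloor$, and let $v_k(\omega,\eta)\in\C^{n^2}$ be the vector of the $k$-th terms of the sequences \eqref{seq}. We claim that for some $\kappa>0$ the entire function $\det(v_1,\dots,v_{n^2})$ is not identically zero.

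Suppose that it vanishes identically for a given $\kappa$. Work over the field of meromorphic functions on $\C^2$, and let $s<n^2$ be minimal such that $v_1,\dots,v_{s+1}$ are dependent. The substitution $(\omega,\eta)\mapsto(\omega-\beta,\eta-\beta)$ is a field automorphism taking $v_k$ to $v_{k+1}$. By minimality, the relation therefore involves both $v_1$ and $v_{s+1}$. Shifting it in both directions puts every $v_k$, $k\in\Z$, in the span of $v_1,\dots,v_s$. So all $n^2\times n^2$ minors of $(v_k)_{k\in\Z}$ vanish, and the sequences \eqref{seq} are dependent for all $\omega,\eta$. By Lemma~\ref{ode} this cannot happen for every $\kappa$, which proves the claim.

Choose a real point $(\omega_0,\eta_0)$ where the determinant is nonzero, and let
\[ \Gamma=\{(\omega_0+j\kappa,\ \eta_0+l\kappa):0\le j,l<n\}. \]
The arrays $R_\Lambda|_\Gamma$, $\Lambda\in\C^B$, fill $\C^\Gamma$, and $N(\Gamma)=4n-1$. If $\ur(g,\Lambda)\le r$ on a non-null set, Lemma~\ref{count} and \eqref{dim} give $n^2\le r(4n-1)$. Hence $4r\ge n+1>\sqrt B$.
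\end{proof}

\section{Proofs of Theorems~\ref{T2} and~\ref{T3}(b)}\label{AppC}

Let $g$ be a cosine-sum window of order $d$ and let $\beta=1$. Then $G(\omega)=E(\omega)\rho(\omega)$, where
\[ E(\omega)=\frac{1-e^{-2\pi i\omega}}{2\pi i},\qquad\rho(\omega)=\sum_{m\in\mathcal I}\frac{a_m}{\omega-m}. \]
Define column vectors $x$ and $c$, indexed by $m\in\mathcal I$, by
\[ x_m(\omega)=\sum_{k=1}^B\frac{\Lambda_k}{\omega-m-k},\qquad c_m(\xi)=a_m\,\rho^*(m-\xi). \]
The periodicity of $E$ and the partial fraction identity
\[
\frac1{(\omega-m-k)(\eta-n-k)}=\frac1{m-n-\xi}\Big(\frac1{\omega-m-k}-\frac1{\eta-n-k}\Big)
\]
give
\begin{equation}\label{pf}
\frac{R_\Lambda(\omega,\eta)}{E(\omega)E^*(\eta)}=c(\xi)^Tx(\omega)+\tilde c(\xi)^Tx(\eta).
\end{equation}
We need two independence properties.
\begin{enumerate}
\item[(I1)] The functions $c_m$ are linearly independent, and so are the $\tilde c_m$. Indeed, they are nonzero multiples of distinct translates of one rational function, and in a nontrivial combination the rightmost pole cannot cancel.
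\item[(I2)] Let $\omega_1,\dots,\omega_s\in\R\setminus\Z$ be distinct modulo $\Z$, and let $B\ge ds$. Then the $ds$ numbers $x_m(\omega_l)$ are linearly independent linear forms in $\Lambda$, by Cauchy's determinant formula.
\end{enumerate}

\subsection{Approximation}

\emph{The upper bound.} Since $\gamma$ is real, $\mathcal I=-\mathcal I$ and $a_{-m}=\overline{a_m}$, which gives $\tilde c_m=-c_{-m}$. The span of the $c_m$ is thus invariant under the antilinear involution $F\mapsto\widetilde F$, and has a basis $w_1,\dots,w_d$ of fixed points. Expand $c$ in this basis. As $x^*=x$, equation \eqref{pf} becomes
\[ R_\Lambda(\omega,\eta)=\sum_{l=1}^dw_l(\xi)\big[U_l(\omega)E^*(\eta)+E(\omega)U_l^*(\eta)\big], \]
where the $U_l$ are linear combinations of the entire functions $Ex_m$.

Take cutoffs $\theta,\chi$ as in the proof of Lemma~\ref{mero}, and define $d+1$ filters and averaging windows by
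\[
\hat h_l=\chi(E+\varepsilon U_l),\quad\hat\varpi_l=\frac{\theta w_l}\varepsilon\quad(1\le l\le d),\qquad\hat h_0=\chi E,\quad\hat\varpi_0=-\sum_{l=1}^d\hat\varpi_l.
\]
As $\varepsilon\to0$, their kernel tends in $L^2$ to $\theta(\xi)\chi(\omega)\chi(\eta)R_\Lambda$. Hence $\ur(g,\Lambda)\le d+1$.

\medskip\noindent\emph{The lower bound.} Put $n=(d+1)^2$ and $\mu=dn+1$, and let $B\ge2\mu nd$. By (I1) we can choose $n$-element sets $\Omega,\Omega'\subset\R$ in general position, so that any $d$ vectors $c(\omega-\eta)$ with the same $\omega\in\Omega$ and distinct $\eta\in\Omega'$ are independent, and likewise any $d$ vectors $\tilde c(\omega-\eta)$ with the same $\eta$. Let $\Gamma$ be the union of $\mu$ blocks $(\Omega+s_\nu)\times(\Omega'+s_\nu)$. We arrange that the $2\mu n$ coordinates involved are non-integers and distinct modulo $\Z$. All blocks have the same differences, so $N(\Gamma)\le2\mu n+n^2$.

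Suppose that $\ur(g,\Lambda)\le d$ on a non-null set. Combine Lemma~\ref{count}, \eqref{pf}, (I2) and the invariance of $Z_d(\Gamma)$ under scaling of rows and columns. It follows that $Z_d(\Gamma)$ contains every array
\begin{equation}\label{arr}
v_\eta\,c(\xi)^T\mathbf x_\omega+u_\omega\,\tilde c(\xi)^T\mathbf y_\eta,\qquad\mathbf x_\omega,\mathbf y_\eta\in\C^d,\quad u_\omega,v_\eta\in\C\setminus\{0\}.
\end{equation}

Each block has its own $2n(d+1)$ parameters. Fix $d+1$ of its columns $\eta$. In row $\omega$, the entries in these columns are $d+1$ linear forms in $(\mathbf x_\omega,u_\omega)$. They are independent for generic $(\mathbf y,v)$: to see that their determinant is not identically zero, take $v=1$, $\mathbf y_\eta=0$ in $d$ of the columns, and $\tilde c(\xi)^T\mathbf y_\eta\ne0$ in the last one. Generically, the array and the $(d+1)^2$ parameters of the fixed columns thus determine all $(\mathbf x_\omega,u_\omega)$. By the symmetric argument, these in turn determine all $(\mathbf y_\eta,v_\eta)$.

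The arrays \eqref{arr} on one block therefore form a set of dimension at least $2n(d+1)-(d+1)^2=2nd+n$. Now \eqref{dim} gives
\[ \mu(2nd+n)\le d(2\mu n+n^2), \]
that is, $\mu\le dn$. This is a contradiction, so $\ur(g,\Lambda)=d+1$ almost everywhere.\qed

\subsection{Exact realizations}

From now on let $\Lambda_1,\dots,\Lambda_B$ be algebraically independent over $\Q$, as is the case almost everywhere. The next lemma says that, for wide bands, $x(\omega)$ behaves as a free variable in identities of bounded size.

\begin{lemma}\label{free}
Let $\Phi(\omega,\eta)$ be a matrix with $p$ columns. Suppose that its entries are polynomials over $\Q$ in $q$ given meromorphic functions of $\eta$ and $q$ given meromorphic functions of $\xi$, and that $B\ge d(2pq+1)^2$. Assume that
\[ \Phi(\omega,\eta)X(\omega)=0 \]
has a meromorphic solution $X$ whose first $d+1$ coordinates are $(1,x(\omega))$. Then it has a meromorphic solution whose first $d+1$ coordinates are any prescribed constants.
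\end{lemma}

\begin{proof}
Work over the field of meromorphic functions of $\omega$. Let $\mathcal R$ be the span of the rows of all $\Phi(\cdot,\eta)$ with $\eta$ not a pole, and let $\mathcal R'$ be its projection onto the last $p-d-1$ coordinates. The solutions form the annihilator of $\mathcal R$. Their first $d+1$ coordinates can be prescribed freely unless $\mathcal R$ contains a nonzero vector supported on those coordinates. Suppose that it does, so that $\dim\mathcal R>\dim\mathcal R'$.

Stack $\Phi(\omega,\eta_1),\dots,\Phi(\omega,\eta_p)$ into one matrix $\Psi$. Some minor of $\Psi$ of size $\dim\mathcal R$ is not identically zero. Call $(\omega,\eta_1,\dots,\eta_p)\in\R^{p+1}$ \emph{good} if $X$ and all the given functions are finite there and this minor is nonzero. Good points form a dense open set. At a good point, $\Psi$ has larger rank than the submatrix of its last $p-d-1$ columns. Row reduction then gives a nontrivial linear relation between $1$ and the $x_m(\omega)$, with coefficients in the field generated by the entries of $\Psi$.

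Let $n=2pq+1$. Choose rational numbers $\sigma_1,\dots,\sigma_n$, $s_1,\dots,s_n$ and $\eta_1,\dots,\eta_p$ such that all $n^2$ points
\[ (\sigma_j+s_l,\ \eta_1+s_l,\ \dots,\ \eta_p+s_l) \]
are good, and such that the $\sigma_j+s_l$ are non-integers and distinct modulo $\Z$. This is possible because these are finitely many dense open conditions.

Let $\mathbb F$ be the field generated by the values of the given functions of $\eta$ at the points $\eta_a+s_l$, and of the given functions of $\xi$ at the points $\sigma_j-\eta_a$, where $1\le a\le p$. It has transcendence degree at most $2npq$ over $\Q$. For each $(j,l)$, the $d$ numbers $x_m(\sigma_j+s_l)$ satisfy a nontrivial affine relation over $\mathbb F$. On the other hand, by (I2) all $dn^2$ of these numbers are independent linear forms in $\Lambda$ with rational coefficients, so they are algebraically independent. Hence
\[ dn^2\le2npq+(d-1)n^2, \]
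contradicting $n>2pq$.
\end{proof}

Given an exact realization with $r$ filters, take $w_j$ and $H_j$ from Lemma~\ref{mero}. Put $W=\diag(w_j)$, $P=(H_j/E)_j$ and $K=P^*$. By \eqref{id} and \eqref{pf},
\begin{equation}\label{e1}
K(\eta)^TW(\xi)P(\omega)=c(\xi)^Tx(\omega)+\tilde c(\xi)^Tx(\eta).
\end{equation}
In the following applications of Lemma~\ref{free}, $p$ and $q$ are bounded in terms of $d$ and $r$, and we take $B$ correspondingly large.

\begin{proof}[End of the proof of Theorem~\ref{T2}]
We show that $r\ge2d$. We may assume $r\le2d$, so that the threshold for $B$ depends only on $d$. We may also discard from \eqref{e1} the terms with $w_j\equiv0$.

Equation \eqref{e1} is linear in $X=(1,x(\omega),P(\omega))$. Apply Lemma~\ref{free}, prescribing $0$ for the first coordinate and each unit vector of $\C^d$ for the next $d$. This yields a meromorphic $r\times d$ matrix $Y$ with
\begin{equation}\label{e2}
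K(\eta)^TW(\xi)Y(\omega)=c(\xi)^T.
\end{equation}
Together, \eqref{e1} and \eqref{e2} form a linear system for $(1,x(\eta),K(\eta))$, with coefficients built from functions of $\omega$ and of $\xi$. Apply Lemma~\ref{free} in the same way with $\omega$ and $\eta$ exchanged. We obtain a meromorphic $r\times d$ matrix $V$ with
\begin{equation}\label{e3}
V(\eta)^TW(\xi)P(\omega)=\tilde c(\xi),\qquad V(\eta)^TW(\xi)Y(\omega)=0.
\end{equation}

If $Y(\omega)v=0$ at a point $\omega$ where $Y$ is finite, then \eqref{e2} gives $c(\xi)^Tv\equiv0$, so $v=0$ by (I1). Thus $Y(\omega)$ has rank $d$. The first equation in \eqref{e3} shows likewise that $V(\eta)$ has rank $d$. At a generic point $W(\xi)$ is invertible, and the second equation places the $d$-dimensional range of $W(\xi)Y(\omega)$ in the $(r-d)$-dimensional kernel of $V(\eta)^T$. Hence $r\ge2d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}(b)]
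Suppose that all $\varpi_j$ are finite. Consider the vectors
\[ \big(H_j(\eta+\xi)H_j^*(\eta)\big)_{j\le r},\qquad\eta\in\R, \]
over the field of meromorphic functions of $\xi$, and let $y^1,\dots,y^L$, with $0\le L\le r$, be a basis of their annihilator. Outside a discrete set of real $\xi$, evaluation at $\xi$ preserves the ranks of both families. For such $\xi$, the $y^l(\xi)$ span the annihilator of the evaluated vectors. By Lemma~\ref{mero}, $(\hat\varpi_j(\xi)-w_j(\xi))_j$ is then a linear combination of the $y^l(\xi)$.

Append to \eqref{e1} the valid equations $K(\eta)^T\diag(y^l(\xi))P(\omega)=0$, and apply Lemma~\ref{free} to the enlarged system. The resulting matrix $Y$ satisfies \eqref{e2} and also $K(\eta)^T\diag(y^l(\xi))Y(\omega)=0$. Consequently, for real $\xi$ outside a discrete set,
\[ K(\omega-\xi)^T\diag(\hat\varpi_j(\xi))\,Y(\omega)=c(\xi)^T. \]
Fix a real $\omega$ which is a pole of neither $K$ nor $Y$, and let $\xi\to0$. The left side stays bounded. But $c_m$ has a pole at $0$ with residue $-|a_m|^2\ne0$, a contradiction.
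\end{proof}

\end{document}
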